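# A Sharp Stepsize Threshold for Variable Metric Bundle Methods with Partially Inexact Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract** Kiwiel showed that the proximal bundle method for convex minimization in $\mathbb R^n$ needs exact oracle answers only at descent steps. His proof that the stability centers converge uses the Euclidean metric and a summability condition which bounded stepsizes guarantee. We attach a growth rate $q$ to every nonsummable sequence of descent stepsizes; $q=1$ for bounded stepsizes, and $q=b$ for stepsizes $b^j$ with $b>1$. Let $\kappa$ be the descent parameter. If the problem has a solution and $q<1/(1-\kappa)$, the centers converge to a solution along a path of finite length. The metric may change arbitrarily at each descent step, within fixed positive eigenvalue bounds. Two cuts suffice, and no error bound or Kurdyka–Łojasiewicz property is assumed. Conversely, for every sequence with $q>1/(1-\kappa)$ there are a solvable problem in $\mathbb R^3$ and admissible models for which the exact Euclidean method has unbounded centers. The boundary case is left open. Our main tool is a length bound for approximate projections onto nested convex sets.

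## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and let $C\subset\mathbb R^n$ be nonempty, closed and convex. Our problem is

$$f_*:=\inf\{f(u):u\in C\},\tag{1.1}$$

and $U_*$ denotes its solution set. At a trial point $u^k\in C$, an inexact oracle supplies a linearization

$$f_k(\cdot):=f_u^k+\langle g^k,\cdot-u^k\rangle\le f(\cdot)+\varepsilon_g^{\max},\tag{1.2}$$

where $\varepsilon_g^{\max}\ge0$ is an unknown constant.

A proximal bundle method keeps a convex model $\check f_k$, a stepsize $t_k>0$, and a stability center $\hat u^k$ with oracle value $\hat f^k$. We also allow a metric $|u|_k^2:=\langle H_ku,u\rangle$, where $H_k$ is symmetric and $I\preceq H_k\preceq\mu I$ for a fixed $\mu\ge1$. The next trial point and the predicted decrease are

$$u^{k+1}:=\operatorname*{argmin}_{u\in C}\Big\{\check f_k(u)+\frac{|u-\hat u^k|_k^2}{2t_k}\Big\},\qquad v_k:=\hat f^k-\check f_k(u^{k+1}).\tag{1.3}$$

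For a fixed $\kappa\in(0,1)$, the center moves to $u^{k+1}$ if

$$f_u^{k+1}\le\lambda_k:=\hat f^k-\kappa v_k.\tag{1.4}$$

The oracle is *partially inexact* if $\varepsilon_g^{\max}=0$ and $f_u^{k+1}=f(u^{k+1})$ whenever (1.4) holds.

Kiwiel [14] analyzed the case $H_k=I$. His Theorem 3.6 bounds the limiting objective value for inexact oracles that are locally bounded, but does not address convergence of the centers. His Theorem 4.1 does so for partially inexact oracles. If $U_*\ne\emptyset$ and the descent stepsizes have an infinite sum, the centers converge provided that

$$\sum_{k\text{ descent}}t_k\gamma_k<\infty,\qquad\gamma_k:=f(u^{k+1})-\check f_k(u^{k+1}).\tag{1.5}$$

This is a condition on the run. The stepsize rule offered in [14] to ensure it is boundedness.

Such proofs, as in [7], rest on quasi-Fejér monotonicity. Their variable metric versions require summable control of the changes of metric [6, 19], whereas convergence of objective values needs much less [5]. Finite length of the iterate path is usually derived from the Kurdyka–Łojasiewicz property; see [1], and [21] for bundle methods. Convex functions need not have this property [4]. Without it, finite length is known for self-contracted sequences, including those of the exact proximal point and proximal gradient methods in a fixed metric [3, 8]. Other recent work on bundle methods concerns inexact oracles [18] and rates for objective values [10, 15, 16].

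To state our results, let $\tau_j$ be the stepsize of the $j$th descent step, and suppose that $\sigma_j:=\tau_1+\dots+\tau_j\to\infty$. Call a pair $i<j$ a *$(p,\epsilon)$-window* if, after deleting at most $p$ of the terms $\tau_{i+1},\dots,\tau_j$, the remaining ones sum to at most $\epsilon\sigma_i$. Define the *growth rate* $q\in[1,\infty]$ by

$$Q_p:=\lim_{\epsilon\downarrow0}\ \sup\Big\{\frac{\sigma_j}{\sigma_i}:(i,j)\text{ is a }(p,\epsilon)\text{-window},\ i\ge\frac1\epsilon\Big\},\qquad q:=\limsup_{p\to\infty}Q_p^{1/p}.\tag{1.6}$$

Thus $q$ is the largest sustained growth of $\sigma_j$ per step, when negligible steps are not counted.

First, we strengthen [14, Thm. 4.1]. For a partially inexact oracle, if $U_*\ne\emptyset$ and $q<1/(1-\kappa)$, then

$$\sum_k|\hat u^{k+1}-\hat u^k|<\infty\qquad\text{and}\qquad\sum_{k\text{ descent}}\sqrt{t_k\gamma_k}<\infty.$$

So (1.5) becomes a conclusion, and convergence is improved to finite length. No relation between the metrics at different descent steps is needed. To our knowledge, even convergence of the centers under such changes of metric is new.

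Second, we add a convergence statement for the centers to [14, Thm. 3.6]. It covers inexact oracles whose errors at descent iterations are bounded and are at most a multiple of the predicted decrease, with a correspondingly smaller threshold. We also show that local boundedness of the oracle can be dropped from both theorems of [14].

Third, the threshold is sharp. Every sequence with $q>1/(1-\kappa)$ produces unbounded centers for some solvable problem and some models permitted in [14].

The geometric result behind our analysis (Theorem 3.1) bounds the length of a path through nested convex sets in which each step is at most $K$ times longer than necessary. For $K=1$ it follows from the theory of self-contracted curves [8, 17], and we borrow the idea of averaging over directions from those papers. Induction on the dimension was used for self-contracted curves in a fixed arbitrary norm [20] and for chasing nested convex bodies [2]. Other relaxations of self-contractedness are studied in [9]. We have not found the result for general $K$ in the literature.

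The method is stated in §2, and §3 contains the geometry. Convergence is analyzed in §4 and specialized to partially inexact oracles in §5. The divergent runs are constructed in §6.

## 2 The variable metric bundle method

### 2.1 Aggregate linearizations

The following constructions are those of [14, §2], written for the metric $H_k$. Let $\phi_k$ be the optimal value in (1.3). By optimality,

$$p^k:=H_k(\hat u^k-u^{k+1})/t_k=\hat g^k+\nu^k,$$

where $\hat g^k\in\partial\check f_k(u^{k+1})$ and $\nu^k$ is normal to $C$ at $u^{k+1}$. Put

$$\bar f_k(\cdot):=\check f_k(u^{k+1})+\langle\hat g^k,\cdot-u^{k+1}\rangle,\qquad\bar f_C^k(\cdot):=\check f_k(u^{k+1})+\langle p^k,\cdot-u^{k+1}\rangle.$$

The aggregate error and the optimality measure are

$$\hat\varepsilon_g^k:=\sup_C\,(\bar f_C^k-f),\qquad V_k:=\max\{|p^k|,\ v_k+\langle p^k,u^{k+1}\rangle\}.$$

**Lemma 2.1** *For each $u\in C$ we have $\bar f_C^k(u)\le\bar f_k(u)\le\check f_k(u)$ and*

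$$\bar f_C^k(u)+\frac{|u-\hat u^k|_k^2}{2t_k}=\phi_k+\frac{|u-u^{k+1}|_k^2}{2t_k},\tag{2.1}$$

$$\hat f^k\le f(u)+\hat\varepsilon_g^k+V_k(1+|u|),\tag{2.2}$$

$$v_k\ge\hat f^k-f(u)-\hat\varepsilon_g^k-\frac{\mu|u-\hat u^k|^2}{2t_k}.\tag{2.3}$$

*Proof* The first two inequalities follow from the choice of $\nu^k$ and $\hat g^k$. The left side of (2.1) is a quadratic with value $\phi_k$ and zero gradient at $u^{k+1}$, which gives (2.1). For (2.2), use $\hat f^k=\bar f_C^k(u)+v_k+\langle p^k,u^{k+1}-u\rangle$. For (2.3), use $v_k\ge\hat f^k-\phi_k$ and (2.1). □

### 2.2 The method

**Algorithm 2.2**

*Step 0 (Initialization).* Choose $u^1\in C$, $\kappa\in(0,1)$, $t_1>0$ and $H_1$. Obtain $f_1$ from the oracle. Set $\check f_1:=f_1$, $\hat u^1:=u^1$, $\hat f^1:=f_u^1$ and $k:=1$.

*Step 1 (Trial point).* Solve (1.3).

*Step 2 (Stopping test).* If $V_k=0$, stop.

*Step 3 (Stepsize correction).* If $\phi_k>\hat f^k$, multiply $t_k$ by 10 and return to Step 1.

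*Step 4 (Oracle call).* Obtain $f_{k+1}$ at $u^{k+1}$, passing the level $\lambda_k$ to the oracle.

*Step 5 (Descent test).* If (1.4) holds, set $(\hat u^{k+1},\hat f^{k+1}):=(u^{k+1},f_u^{k+1})$ (descent step). Otherwise keep the center and its value (null step).

*Step 6 (Stepsize and metric).* After a descent step, choose any $t_{k+1}>0$ and any symmetric $H_{k+1}$ with $I\preceq H_{k+1}\preceq\mu I$. After a null step, keep the metric and choose $t_{k+1}\in(0,t_k]$, with $t_{k+1}=t_k$ if Step 3 has increased the stepsize at the current center.

*Step 7 (Model).* Choose a convex $\check f_{k+1}$ with

$$\max\{\bar f_k,f_{k+1}\}\le\check f_{k+1}\le f+\varepsilon_g^{\max}.\tag{2.4}$$

Increase $k$ by 1 and go to Step 1.

*Remark 2.3* (1) For $H_k\equiv I$ this is [14, Alg. 2.3] without a prescribed lower bound on the stepsizes. Step 3 is the correction introduced in [13].

(2) At Step 4 we have $v_k\ge|u^{k+1}-\hat u^k|^2/(2t_k)$, by Step 3. Moreover $v_k>0$, since otherwise $p^k=0$ and $V_k=0$.

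### 2.3 The growth rate of the stepsizes

**Lemma 2.4** *Suppose $\sigma_j\to\infty$.*

1. *If $q<\infty$, then $B:=\sup_{j\ge2}\sigma_j/\sigma_{j-1}<\infty$.*
2. *If $\limsup_j\tau_j/\sigma_j\le\theta<1$, then $q\le1/(1-\theta)$. In particular, $q=1$ for bounded stepsizes.*
3. *If $b>1$ and $\tau_j/b^j$ stays between two positive constants, then $q=b$.*

*Proof* (1) Some $Q_p$ is finite, and each pair $(i,i+1)$ is a $(p,\epsilon)$-window.

(2) For a window, write $\sigma_j/\sigma_i=\prod_{l=i+1}^j\sigma_l/\sigma_{l-1}$. Each deleted term contributes a factor of at most $1/(1-\theta)+o(1)$ as $i\to\infty$. The other factors have product at most $e^\epsilon$.

(3) Here $\sigma_j$ is also comparable with $b^j$. For small $\epsilon$, the windows are therefore exactly the pairs with $j-i\le p$. Hence $Q_p$ is comparable with $b^p$. □

## 3 Approximate projections onto nested convex sets

Let $K\ge1$. A *$K$-chain* consists of closed convex sets $S_0\supset\dots\supset S_N$ and points $y_i\in S_i$ such that

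$$|y_{i+1}-y_i|\le K\operatorname{dist}(y_i,S_{i+1}),\qquad0\le i<N.$$

Its *length* is $\sum_{i<N}|y_{i+1}-y_i|$. If $y_i\in S_m$ for some $m\ge i$, then $y_i=y_{i+1}=\dots=y_m$.

**Theorem 3.1** *There is a finite $c(n,K)$ such that every $K$-chain in $\mathbb R^n$ has length at most $c(n,K)\operatorname{dist}(y_0,S_N)$.*

The proof uses a dichotomy. Seen from an outside point, a convex set either lies in a pointed cone or contains a long segment nearby. In the second case the dimension can be reduced.

### 3.1 Cones and segments

**Lemma 3.2** *Let $S\subset\mathbb R^n$ be nonempty, closed and convex, let $D:=\operatorname{dist}(y,S)>0$ and $M\ge1$, and put $\gamma:=1/((n+1)(2M+1))$. At least one of the following holds.*

*(a) Some unit vector $e$ satisfies $\langle e,y-z\rangle\ge\gamma|y-z|$ for all $z\in S$.*

*(b) $S$ contains a segment of half-length $2MD$ whose midpoint is within $2D$ of $y$.*

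*Proof* Take $y=0$. If the convex hull of $\{z/|z|:z\in S\}$ misses the open ball of radius $\gamma$ about 0, separation gives (a).

Otherwise, Carathéodory's theorem gives $z_0,\dots,z_n\in S$ and convex weights $a_i$ with $|\sum_ia_iz_i/|z_i||<\gamma$ and $a_0\ge1/(n+1)$. Put

$$W:=\sum_i\frac{a_i}{|z_i|},\qquad b_i:=\frac{a_i}{W|z_i|},\qquad\bar z:=\sum_ib_iz_i\in S.$$

Then $D\le|\bar z|<\gamma/W$. Both points $\bar z\pm b_0(z_0-\bar z)$ are convex combinations of the $z_i$, and

$$b_0|z_0-\bar z|\ge\frac{a_0}W-|\bar z|>\frac{2M\gamma}W>2M|\bar z|.$$

Shrink the segment between these points by the factor $D/|\bar z|$ towards the point of $S$ nearest to 0. The new segment lies in $S$ and has half-length at least $2MD$. Its midpoint has norm at most $2D$. □

**Lemma 3.3** *Suppose Theorem 3.1 holds in dimension $n-1$. Put $c_1:=2Kc(n-1,2K)$ and $M:=4(1+K)(1+c_1)$. Consider a $K$-chain in $\mathbb R^n$ such that $S_N$ contains a segment of half-length $Mr>0$ whose midpoint is within $r$ of $y_0$. Then its length is at most $c_1r$.*

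*Proof* Put $\ell:=Mr$. Choose orthogonal coordinates in which the segment is $\{0\}\times[-\ell,\ell]$, and write $y_i=(\xi_i,\eta_i)\in\mathbb R^{n-1}\times\mathbb R$. Let $d_i:=|y_{i+1}-y_i|$ and $L_m:=\sum_{i<m}d_i$. We prove $L_m\le c_1r$ by induction on $m$.

Suppose $L_{m-1}\le c_1r$. Since $0\in S_m$, we have $d_{m-1}\le K|y_{m-1}|\le K(1+c_1)r$. Hence $r+L_m\le\ell/4$, and $|y_i|\le\ell/4$ for $i\le m$.

Write $S(\eta):=\{\xi:(\xi,\eta)\in S\}$. For $i<m$ we claim that

$$(1-2d_i/\ell)\,S_{i+1}(\eta_{i+1})\subset S_{i+1}(\eta_i).\tag{3.1}$$

Indeed, join $(\xi,\eta_{i+1})\in S_{i+1}$ to the endpoint $(0,\pm\ell)$ lying beyond height $\eta_i$. This gives $(1-a)\xi\in S_{i+1}(\eta_i)$ with $0\le a\le4d_i/(3\ell)$. As $S_{i+1}(\eta_i)$ is convex and contains 0, (3.1) follows.

Define $\alpha_0:=1$ and $\alpha_{i+1}:=(1-2d_i/\ell)\alpha_i$, so that $\alpha_i\ge1-2L_m/\ell\ge1/2$ for $i\le m$. Put $T_i:=\alpha_iS_i(\eta_i)$ and $w_i:=\alpha_i\xi_i\in T_i$. By (3.1),

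$$T_{i+1}\subset\alpha_iS_{i+1}(\eta_i)\subset T_i.$$

Consequently

$$\operatorname{dist}(w_i,T_{i+1})\ge\alpha_i\operatorname{dist}(y_i,S_{i+1})\ge\frac{\alpha_id_i}K,$$

whereas

$$|w_{i+1}-w_i|\le\alpha_i\Big(d_i+\frac{2d_i}\ell|\xi_{i+1}|\Big)\le2\alpha_id_i.$$

Thus $(T_i,w_i)_{i\le m}$ is a $2K$-chain in $\mathbb R^{n-1}$, with $0\in T_m$ and $|w_0|\le r$. Therefore

$$\frac{L_m}{2K}\le\sum_{i<m}\operatorname{dist}(w_i,T_{i+1})\le\sum_{i<m}|w_{i+1}-w_i|\le c(n-1,2K)\,r.\qquad\square$$

### 3.2 Proof of Theorem 3.1

We use induction on $n$, starting from the trivial case $n=0$ with $c(0,K):=1$. Let $c_1,M$ be as in Lemma 3.3 and $\gamma$ as in Lemma 3.2. Take the point of $S_N$ nearest to $y_0$ as the origin. Extend the chain by $S_{N+1}:=\{0\}$ and $y_{N+1}:=0$.

Set $i_0:=0$. As long as $y_{i_s}\ne0$, let $i_{s+1}$ be the first $m>i_s$ such that $y_{i_s}\notin S_m$ and alternative (a) holds for $y_{i_s}$ and $S_m$. The index $N+1$ qualifies. The procedure ends at a point equal to 0, after which the chain does not move. Put $D_s:=\operatorname{dist}(y_{i_s},S_{i_{s+1}})$, and let $e_s$ be the vector from (a).

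Let $m=i_{s+1}$. If $y_{i_s}\in S_{m-1}$, the part of the chain from $i_s$ to $m-1$ has length zero. Otherwise (b) holds for $y_{i_s}$ and $S_{m-1}$, and Lemma 3.3 with $r=2\operatorname{dist}(y_{i_s},S_{m-1})$ bounds this length by $2c_1D_s$. The next step has length at most $K(2c_1+1)D_s$. So the part from $i_s$ to $i_{s+1}$ has length at most $c_2D_s$, where $c_2:=2c_1+K(2c_1+1)$. Hence

$$|y_{i_s}|\le R_s:=|y_0|+c_2\sum_{s'<s}D_{s'}.$$

Let $E_s$ be the set of unit vectors within $\gamma/2$ of $e_s$. Its normalized spherical measure is a number $\nu>0$ depending only on $n$ and $\gamma$. By (a),

$$\langle\theta,y_{i_s}-z\rangle\ge\gamma D_s/2\qquad\text{for }\theta\in E_s,\ z\in S_{i_{s+1}}.\tag{3.2}$$

Fix a unit vector $\theta$ lying in some $E_s$, and list the indices $s_1<\dots<s_m$ with $\theta\in E_{s_a}$. Apply (3.2) at $s_a$ with $z=y_{i_{s_{a+1}}}$ for $a<m$, and with $z=0$ for $a=m$. Summing gives

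$$\frac\gamma2\sum_aD_{s_a}\le\langle\theta,y_{i_{s_1}}\rangle\le R_{s_1}.$$

Since $R_s$ is nondecreasing, $\sum_{s:\theta\in E_s}D_s/R_s\le2/\gamma$. Averaging over $\theta$ yields $\sum_sD_s/R_s\le2/(\gamma\nu)$.

Finally, $R_{s+1}=R_s(1+c_2D_s/R_s)$. The length of the chain is at most the last $R_s$, and hence at most $|y_0|\exp(2c_2/(\gamma\nu))$. □

### 3.3 A version with delay

In our application, a step is controlled either by the distance to a later set or by the preceding step.

**Corollary 3.4** *Let $S_0\supset S_1\supset\cdots$ be closed convex sets in $\mathbb R^n$ with a common point $z$, and let $y_l\in S_l$ and $K\ge1$. Suppose*

$$|y_{l+1}-y_l|\le r_l\quad(l\ge0),\qquad r_l\le\max\{r_{l-1}/2,\ K\operatorname{dist}(y_l,S_{l+2})\}\quad(l\ge1).$$

*Then $\sum_lr_l\le c\,(r_0+|y_0-z|)$, where $c$ depends only on $n$ and $K$.*

*Proof* Fix $N\ge1$. Redefine $r_N:=|y_N-z|$, and set $S_l:=\{z\}$, $y_l:=z$, $r_l:=0$ for $l>N$. The hypotheses persist.

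Call $l$ *marked* if $r_l\le K\operatorname{dist}(y_l,S_{l+2})$. Every $l\ge N$ is marked, and an unmarked $l\ge1$ has $r_l\le r_{l-1}/2$.

Given a marked index $a$, let $l\ge a$ be the first index with $r_{l+1}\le2K(r_a+\dots+r_l)$. Either $l=a$, or $r_l>2K(r_a+\dots+r_{l-1})$. In both cases $l$ is marked and $r_a+\dots+r_{l-1}\le r_l/(2K)$. It follows that $\operatorname{dist}(y_a,S_{l+2})\ge r_l/(2K)$.

Let $a'$ be the first marked index with $a'\ge l+2$. Since $r_a+\dots+r_l\le2r_l$ and $r_{l+1}\le4Kr_l$,

$$|y_{a'}-y_a|\le r_a+\dots+r_{a'-1}\le2r_l+2r_{l+1}\le10Kr_l\le20K^2\operatorname{dist}(y_a,S_{a'}).\tag{3.3}$$

Start at the first marked index $a_0$, for which $\sum_{l<a_0}r_l\le2r_0$, and iterate $a\mapsto a'$ until $N$ is passed. By (3.3), the selected sets and points form a $20K^2$-chain. Since $\operatorname{dist}(y_a,S_{a'})\le|y_{a'}-y_a|$, Theorem 3.1 and (3.3) give

$$\sum_{l<N}r_l\le2r_0+20K^2c(n,20K^2)\,(|y_0-z|+2r_0).$$

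Now let $N\to\infty$. □

## 4 Convergence

In this section the oracle is a general one satisfying (1.2).

### 4.1 The case of finitely many descent steps

The next proof follows [14, Lem. 3.3], except that boundedness of $\{g^k\}$ is derived rather than assumed.

**Lemma 4.1** *Suppose that infinitely many oracle calls occur, and that from some iteration on all steps are null and $t_k\downarrow t_\infty>0$. Then $v_k\to0$ and $V_k\to0$.*

*Proof* For large $k$, the center $\hat u$, its value and the metric are fixed. By (2.1) and (2.4),

$$\phi_{k+1}\ge\phi_k+\frac{|u^{k+2}-u^{k+1}|^2}{2t_k},\qquad\phi_k+\frac{|\hat u-u^{k+1}|^2}{2t_k}\le f(\hat u)+\varepsilon_g^{\max}.$$

Hence $\phi_k$ converges, $\{u^k\}$ is bounded, and $u^{k+2}-u^{k+1}\to0$. As $t_k\to t_\infty>0$, the values $\check f_k(u^{k+1})$ are bounded and their successive differences tend to zero. In particular, the levels $\lambda_k$ are bounded.

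A null step has $f_u^{k+1}>\lambda_k$. Maximizing (1.2) over the unit ball about $u^{k+1}$ gives

$$|g^{k+1}|\le\max\{f(u):|u-u^{k+1}|\le1\}+\varepsilon_g^{\max}-\lambda_k.$$

So $\{g^k\}$ is bounded. By the failure of (1.4), and by (2.4),

$$0<(1-\kappa)v_k<f_u^{k+1}-\check f_k(u^{k+1})\le\check f_{k+1}(u^{k+2})-\check f_k(u^{k+1})+|g^{k+1}|\,|u^{k+2}-u^{k+1}|\to0.$$

Remark 2.3(2) now gives $p^k\to0$, and so $V_k\to0$. □

Local boundedness of the oracle enters [14, Thms. 3.6 and 4.1] only through this case. It may therefore be omitted there.

### 4.2 The case of infinitely many descent steps

Let $k(j)$ be the $j$th descent iteration, and put

$$x_j:=\hat u^{k(j)},\qquad F_j:=\hat f^{k(j)},\qquad\tau_j:=t_{k(j)},\qquad\pi_j:=v_{k(j)}>0.$$

For the rest of §4 we assume that $\sigma_j\to\infty$ and that, for some $\beta\ge0$,

$$\sup_j\,(f(x_j)-F_j)<\infty,\qquad(f(x_j)-F_j)_++(\hat\varepsilon_g^{k(j)})_+\le\beta\pi_j\quad\text{for all }j.\tag{4.1}$$

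**Lemma 4.2** *For all $j$, $u\in C$ and $\alpha\in[0,1]$,*

$$F_j-F_{j+1}\ge\kappa\pi_j,\qquad|x_{j+1}-x_j|^2\le2\tau_j\pi_j,\tag{4.2}$$

$$(1+\beta)\pi_j\ge\alpha(F_j-f(u))-\frac{\mu\alpha^2|u-x_j|^2}{2\tau_j}.\tag{4.3}$$

*Moreover, $F_j\downarrow f_*$.*

*Proof* Relations (4.2) are (1.4) and Remark 2.3(2). For (4.3), apply (2.3) at $x_j+\alpha(u-x_j)$, and use convexity and (4.1).

Let $F_\infty:=\lim_jF_j$. If $F_\infty=-\infty$, then $f_*=-\infty$ by (4.1). Otherwise $\sum_j\pi_j<\infty$, and (4.1) gives $f_*\le F_\infty$.

Suppose $\eta:=F_\infty-f(u)>0$ for some $u\in C$. By (4.2) and the Cauchy–Schwarz inequality, $|u-x_j|^2\le c\sigma_j$ for some $c>0$. Take $\alpha=a\tau_j/\sigma_j$ in (4.3), with $a:=\min\{1,\eta/(\mu c)\}$. Then $(1+\beta)\pi_j\ge a\eta\tau_j/(2\sigma_j)$. But $\sigma_j\to\infty$ implies $\sum_j\tau_j/\sigma_j=\infty$, a contradiction. □

### 4.3 Grouping the descent steps

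We now assume in addition that

$$U_*\ne\emptyset\qquad\text{and}\qquad q<\frac1{1-\kappa_\beta},\quad\text{where }\kappa_\beta:=\frac\kappa{1+\beta}.\tag{4.4}$$

Put $\Delta_j:=F_j-f_*>0$ and $b:=1+\beta/\kappa$. Since $\kappa\pi_j\le\Delta_j$, (4.1) gives $f(x_j)-f_*\le b\Delta_j$. Let $B$ be as in Lemma 2.4(1).

For $\omega\in(0,1/(4b)]$ define

$$\kappa':=(1-2b\omega)\kappa_\beta,\qquad p:=1+\Big\lfloor\frac{\ln\omega}{\ln(1-\kappa')}\Big\rfloor.$$

Choose $q'$ with $q<q'<1/(1-\kappa_\beta)$. As $\omega\downarrow0$, we have $p\to\infty$ and $\omega(q')^p\to0$. By (1.6), we can therefore fix $\omega$, and then $\epsilon>0$, so that

$$\sigma_j\le\frac{\sigma_i}{4\omega}\quad\text{for every }(p,\epsilon)\text{-window }(i,j)\text{ with }i\ge1/\epsilon.\tag{4.5}$$

Let $i_0:=1+\lceil1/\epsilon\rceil$. Given $i_l$, put $h_l:=\Delta_{i_l}$, and let $i_{l+1}$ be the first $j$ with $\Delta_j\le\omega h_l$. For $l\ge0$ define

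$$J_l:=\{i_l,\dots,i_{l+1}-1\},\qquad S_l:=\{u\in C:f(u)-f_*\le bh_l\},$$

$$T_l:=\sigma_{i_{l+1}-1},\qquad r_l:=\sqrt{T_lh_l}.$$

For the initial steps put $J_{-1}:=\{1,\dots,i_0-1\}$, $h_{-1}:=\Delta_1$, $T_{-1}:=\sigma_{i_0-1}$ and $r_{-1}:=\sqrt{T_{-1}h_{-1}}$.

The sets $S_l$ are closed, convex and nested. They contain $U_*$, and $x_j\in S_l$ for $j\in J_l$. By (4.2) and the Cauchy–Schwarz inequality, for $l\ge-1$,

$$\sum_{j\in J_l}\pi_j\le\frac{h_l}\kappa,\qquad\sum_{j\in J_l}|x_{j+1}-x_j|\le\sum_{j\in J_l}\sqrt{2\tau_j\pi_j}\le\sqrt{2/\kappa}\;r_l.\tag{4.6}$$

**Lemma 4.3** *Let $l\ge0$, $j\in J_l$ and $u\in S_{l+2}$. If $s>0$ and $s\ge\mu|x_j-u|^2/(\omega^2h_l)$, then*

$$\kappa\pi_j\ge\kappa'\min\{1,\tau_j/s\}\,\Delta_j.\tag{4.7}$$

*Proof* Since $\Delta_j>\omega h_l$, we have $f(u)-f_*\le b\omega^2h_l\le b\omega\Delta_j$. Take $\alpha=\min\{1,\tau_j/s\}$ in (4.3). The quadratic term is at most $\alpha\omega^2h_l/2\le\alpha b\omega\Delta_j$. Hence $(1+\beta)\pi_j\ge\alpha(1-2b\omega)\Delta_j$. □

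**Lemma 4.4** *There is $K\ge1$, depending only on $\kappa,\beta,\mu$ and $\{\tau_j\}$, such that*

$$r_l\le K\max\{r_{l-1},\ \operatorname{dist}(x_{i_l},S_{l+2})\}\qquad(l\ge0),\tag{4.8}$$

$$r_l\le\max\Big\{\frac{r_{l-1}}2,\ K\max_{j\in J_l}\operatorname{dist}(x_j,S_{l+2})\Big\}\qquad(l\ge1).\tag{4.9}$$

*Proof* For (4.8), let $u$ be the projection of $x_{i_l}$ onto $S_{l+2}$. For $i_l\le j\le i_{l+1}$ put

$$R_j:=\max\{|x_j-u|,\ \sqrt{\sigma_{j-1}h_l}\}.$$

Given $j\in J_l$, apply Lemma 4.3 with $s=c_1R_j^2/h_l$, where $c_1:=\max\{B,\mu/\omega^2\}$. As $\tau_j\le B\sigma_{j-1}\le s$ and $\Delta_j>\omega h_l$, we obtain

$$\tau_j\le c_2R_j^2\pi_j/h_l^2,\qquad c_2:=\kappa c_1/(\kappa'\omega)\ge2.$$

It follows that $|x_{j+1}-x_j|\le c_2R_j\pi_j/h_l$ and $\sigma_jh_l\le R_j^2(1+c_2\pi_j/h_l)$. Thus $R_{j+1}\le R_j(1+c_2\pi_j/h_l)$. By (4.6),

$$r_l\le R_{i_{l+1}}\le e^{c_2/\kappa}R_{i_l}.$$

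Since $\sigma_{i_l-1}h_l\le r_{l-1}^2$, this proves (4.8).

We turn to (4.9). If $T_l\le T_{l-1}/(4\omega)$, then $r_l\le r_{l-1}/2$, because $h_l\le\omega h_{l-1}$. Otherwise, let $i$ be the largest index with $\sigma_i<4\omega T_l$. Then

$$i_l-1\le i<i_{l+1}-1,\qquad\sigma_i\ge4\omega T_l/B.$$

By (4.5), the pair $(i,i_{l+1}-1)$ is not a $(p,\epsilon)$-window.

Let $D:=\max_{j\in J_l}\operatorname{dist}(x_j,S_{l+2})$, and take any $s>\mu D^2/(\omega^2h_l)$. By (4.2) and (4.7),

$$\omega<\frac{\Delta_{i_{l+1}-1}}{h_l}\le\prod_{j=i_l}^{i_{l+1}-2}\big(1-\kappa'\min\{1,\tau_j/s\}\big).$$

So at most $p-1$ of the stepsizes in this product satisfy $\tau_j\ge s$, and the others sum to at most $s\ln(1/\omega)/\kappa'$. Delete the former, together with $\tau_{i_{l+1}-1}$. Since our pair is not a window,

$$4\epsilon\omega T_l/B\le\epsilon\sigma_i<s\ln(1/\omega)/\kappa'.$$

Letting $s\downarrow\mu D^2/(\omega^2h_l)$ gives

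$$r_l^2\le\frac{B\mu\ln(1/\omega)}{4\epsilon\kappa'\omega^3}\,D^2.\qquad\square$$

### 4.4 Synthesis

**Theorem 4.5** *Suppose Algorithm 2.2 makes infinitely many descent steps, $\sigma_j\to\infty$, and (4.1) and (4.4) hold. Then*

$$\sum_j|x_{j+1}-x_j|\le\sum_j\sqrt{2\tau_j\pi_j}\le c\,\Big(\operatorname{dist}(u^1,U_*)+\sqrt{F_1-f_*}\Big),\tag{4.10}$$

*where $c$ depends only on $n,\kappa,\beta,\mu$ and $\{\tau_j\}$. The centers converge to a point of $U_*$, and $f(x_j)-f_*=o(1/\sigma_j)$.*

*Proof* We select one center $y_l$ from each group $J_l$, $l\ge0$. If $l=0$ or $r_l\le K\operatorname{dist}(x_{i_l},S_{l+2})$, take $y_l:=x_{i_l}$. Otherwise take a center attaining the inner maximum in (4.9); in this case $r_l\le Kr_{l-1}$ by (4.8). In both cases, for $l\ge1$, (4.9) and (4.6) give

$$r_l\le\max\{r_{l-1}/2,\ K\operatorname{dist}(y_l,S_{l+2})\},\qquad|y_l-x_{i_l}|\le\sqrt{2/\kappa}\,Kr_{l-1}.$$

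Hence $|y_{l+1}-y_l|\le c_3r_l$ for $l\ge0$, where $c_3:=\sqrt{2/\kappa}\,(1+K)$.

Let $z$ be the projection of $x_1=u^1$ onto $U_*$. Apply Corollary 3.4 with $c_3r_l$ and $c_3K$ in place of $r_l$ and $K$. It bounds $\sum_{l\ge0}r_l$ by a constant times $r_0+|x_{i_0}-z|$. By (4.8) and (4.6),

$$r_0\le K\max\{r_{-1},|x_{i_0}-z|\},\qquad|x_{i_0}-z|\le|u^1-z|+\sqrt{2/\kappa}\;r_{-1}.$$

Since $r_{-1}=\sqrt{\sigma_{i_0-1}\Delta_1}$, summing (4.6) over $l$ gives (4.10).

In particular, the centers converge. For $j\in J_l$ we have $\sigma_j(f(x_j)-f_*)\le br_l^2$, and $r_l\to0$. This gives the rate and shows that the limit lies in $U_*$. □

*Remark 4.6* (1) If $q=1$, for instance if the stepsizes are bounded, any finite $\beta$ is allowed.

(2) Bounded errors alone would not suffice. Let $C=[0,\infty)$ and $f(u)=\max\{0,-u\}$, and let the oracle return tangents of $e^{-u}-1$. These are minorants of $f$ with errors at most 1. With models built from them, the run is that of the exact method for $e^{-u}-1$. For constant stepsizes its centers tend to infinity.

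## 5 Using a partially inexact oracle

We take the first oracle answer to be exact. An inexact start can be repaired by the single correcting step of [14, §4], after which the results below apply.

**Theorem 5.1** *Let Algorithm 2.2 use a partially inexact oracle with $f_u^1=f(u^1)$.*

*(1) If it stops, the last center is optimal. If it makes only null steps from some iteration on, with $t_k\downarrow t_\infty>0$, the last center is optimal and $V_k\to0$.*

*(2) If it makes infinitely many descent steps and $\sigma_j\to\infty$, then $f(\hat u^k)\downarrow f_*$, and the following hold.*

*(a) If $U_*\ne\emptyset$ and $q<1/(1-\kappa)$, then*

$$\sum_k|\hat u^{k+1}-\hat u^k|<\infty,\qquad\sum_{k\text{ descent}}\sqrt{t_k\gamma_k}<\infty.$$

*The centers converge to a solution, and $f(x_j)-f_*=o(1/\sigma_j)$. If also $\inf_j\tau_j>0$, then $V_{k(j)}\to0$.*

*(b) If $U_*=\emptyset$, then $|\hat u^k|\to\infty$.*

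*Proof* Every center has $\hat f^k=f(\hat u^k)$, and $\hat\varepsilon_g^k\le0$. So (1) follows from (2.2) and Lemma 4.1.

In (2), condition (4.1) holds with $\beta=0$, and Lemma 4.2 gives $f(\hat u^k)\downarrow f_*$. At a descent step, $0\le\gamma_k\le(1-\kappa)v_k$. Thus Theorem 4.5 gives (a), apart from its last claim. For that claim, note that $\pi_j\to0$, the centers are bounded, and $|p^{k(j)}|\le\mu\sqrt{2\pi_j/\tau_j}$.

Finally, a bounded subsequence of centers would have a cluster point in $U_*$, which proves (b). □

*Remark 5.2* (1) By Lemma 2.4(2), the safeguard $\tau_j\le\theta\sigma_{j-1}/(1-\theta)$ for large $j$, with any fixed $\theta\in(0,\kappa)$, ensures $q<1/(1-\kappa)$.

(2) Choosing $\check f_k=f$ for $k\ge2$ gives the variable metric proximal point method, which is therefore covered as well.

(3) Finite dimension is essential for finite length, since in Hilbert space even the exact proximal point method need not converge strongly [12]. Our constant $c$ grows extremely fast with $n$, so (4.10) is not a practical estimate.

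## 6 Divergence above the threshold

**Theorem 6.1** *Let $\kappa\in(0,1)$, and let $\tau_j>0$ satisfy $\sigma_j\to\infty$ and $q>1/(1-\kappa)$. There is a Lipschitz convex function $f$ on $C=\mathbb R^3$ with $U_*\ne\emptyset$, and a run of Algorithm 2.2 with an exact oracle, $H_k\equiv I$ and $t_k=\tau_k$, in which every step is a descent step and $|\hat u^k|\to\infty$. Each model is a maximum of at most three affine minorants of $f$.*

Fix $q'\in(1/(1-\kappa),q)$ and $\delta\in(0,1]$ such that $\rho:=1-\kappa(1+\delta)>1/q'$. Let $e_1,e_2,e_3$ be the coordinate vectors, and put $x_1:=0$. We first list conditions that produce the required run, and then show how to meet them.

### 6.1 Building a run from phases

Divide the steps into consecutive finite *phases*. Each phase has a direction $e\in\{e_2,e_3\}$, a slope $G>0$, an initial value $a>0$ and a flag $\chi\in\{0,1\}$. The centers of a phase are the points $x_i$ at which its steps start. Let $P$ be the affine function with gradient $Ge$ and value $a$ at its first center.

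Each step $i$ of the phase except the last is

$$x_{i+1}:=x_i-\tau_iGe.$$

Let $T$ be the sum of these stepsizes, and let $j$ be the last step. Put $b:=P(x_j)=a-G^2T$ and

$$x_{j+1}:=x_j-(1+\delta)(b/G)\,e+\chi e_1.$$

We require the following.

* (C1) In each phase, $0<4b\le\tau_jG^2$ and $G\le1$.
* (C2) If $\chi=1$ and the first coordinate of $x_{j+1}$ is $m$, then $\tau_j\ge2$ and $\delta\tau_jb\ge2m$.
* (C3) The next phase has initial value at most $\rho b$. The affine function of every later phase is at most $b$ at all centers of the present phase.
* (C4) The total movement along $e_2$ and $e_3$ is finite, and $\chi=1$ infinitely often.

Along the run, the first coordinate never decreases and tends to infinity. The other two never increase and have finite limits $z_2,z_3$. Define

$$f(u):=\max\{0,\ -u_1,\ \sup_PP(u)\},$$

where the supremum is over all phases. By (C1) and (C3), $f$ is finite, convex and 1-Lipschitz.

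Each $P$ equals $-\delta b$ at $x_{j+1}$ and does not increase afterwards. Hence $f(0,z_2,z_3)=0$, so $U_*\ne\emptyset$. Together with (C3), this also shows that $f=P$ at the centers of the phase. An exact oracle may therefore return $P$ there.

For a step $i$ that is not last in its phase, put $A_i:=P$ and $\check f_i:=\max\{A_{i-1},P\}$. Here $A_0$ is the first function $P$. The first phase will have at least two steps, so $\check f_1=f_1$.

For the last step $j$ of a phase, put

$$\zeta:=\frac{(1+\delta)b}{\tau_jG^2}\in(0,\tfrac12],\qquad\Phi(u):=-\delta b-\frac{\chi\langle e_1,u-x_{j+1}\rangle}{(1-\zeta)\tau_j},$$

$$A_j:=\zeta P+(1-\zeta)\Phi,\qquad\check f_j:=\max\{A_{j-1},P,\Phi\}.$$

By (C2), $\Phi(u)\le\max\{0,-u_1\}$. So all the models are minorants of $f$. Note that $P(x_{j+1})=\Phi(x_{j+1})=-\delta b$.

At every step, $\nabla A_i=(x_i-x_{i+1})/\tau_i$ and $A_i\le\check f_i$. We claim that $A_i(x_{i+1})=\check f_i(x_{i+1})$. This is clear if $A_{i-1}=P$. Otherwise step $i-1$ ended a phase with final value $b^-\ge b$. The monotonicity of the coordinates then gives

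$$A_{i-1}(x_{i+1})\le A_{i-1}(x_i)=-\delta b^-\le-\delta b\le A_i(x_{i+1}),$$

which proves the claim. Thus $x_{i+1}$ solves (1.3), its aggregate linearization is $A_i$, and (2.4) holds.

At a step that is not last in its phase, the actual and predicted decreases coincide. At a last step, the predicted decrease is $(1+\delta)b$. By (C3), the actual decrease is at least $(1-\rho)b=\kappa(1+\delta)b$. So every step is a descent step. Steps 2 and 3 never intervene, since the centers move and the models are minorants of $f$.

### 6.2 Choosing the phases

We construct the phases in rounds $m=1,2,\dots$. Only the last phase of each round has $\chi=1$. Suppose the earlier rounds have been fixed. Since $q>q'>1/\rho$, we can choose $p$ with

$$Q_p>(q')^p\ge3,\qquad\frac{((q')^p-2)\,\rho^p\,4^{-m}}{4p^2}>\frac{2m}\delta.\tag{6.1}$$

Take a sequence of $(p,\epsilon)$-windows $(i,j)$ with $1\ge\epsilon\to0$, $i\to\infty$ and $\sigma_j\ge(q')^p\sigma_i$. Write $\sigma:=\sigma_i$. All limits below are along this sequence.

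In each window, the largest deleted stepsize is at least $((q')^p-2)\sigma/p\ge\sigma/p$. Let $j_0$ be the first deleted index with $\tau_{j_0}\ge\sigma/p$.Consider the deleted indices from $j_0$ up to that of the largest deleted stepsize. Passing to a subsequence, assume that their number is fixed and that each of their stepsizes, divided by $\sigma$, has a limit in $[0,\infty]$. Keep those with a positive limit, and call them $j_0<\dots<j_s$, where $s<p$. Then, for a fixed $\theta>0$,

$$\sigma_{j_0-1}\le3\sigma,\qquad\tau_{j_0}\ge\frac\sigma p,\qquad\tau_{j_\nu}\ge\theta\sigma,\qquad\tau_{j_s}\ge\frac{((q')^p-2)\sigma}p.\tag{6.2}$$

The other stepsizes between $j_0$ and $j_s$ sum to $o(\sigma)$.

The phases of the round end at $j_0,\dots,j_s$, and we index their data by $\nu=0,\dots,s$. Phase 0 starts immediately after the preceding round, or at step 1 if $m=1$. It uses the direction $e_2$, with

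$$G_0:=2^{-m}/\sigma,\qquad b_0:=4^{-m}/(4p\sigma),\qquad a_0:=b_0+G_0^2T_0.$$

Put $\Gamma_\nu:=\rho^\nu4^{-m}/(4p)$. Choose positive $\ell_1,\dots,\ell_s$, independent of $\sigma$, such that

$$4\ell_\nu^2<\theta\Gamma_\nu,\qquad2\sum_{1\le\nu'<\nu}\ell_{\nu'}\le(1-\rho)\ell_\nu,\qquad\sum_\nu\ell_\nu\le2^{-m}.\tag{6.3}$$

A small multiple of a rapidly increasing geometric sequence will do. Phase $\nu\ge1$ uses the direction $e_3$, with

$$a_\nu:=\rho b_{\nu-1},\qquad G_\nu:=a_\nu/\ell_\nu.$$

Since $T_\nu=o(\sigma)$ for $\nu\ge1$, induction shows that $\sigma a_\nu\to\Gamma_\nu$ and $\sigma b_\nu\to\Gamma_\nu$ for these $\nu$. All initial values and slopes in the round are $O(1/\sigma)$. We now check (C1)–(C4) for large $\sigma$.

For (C1), relations (6.2) give $\tau_{j_0}G_0^2\ge4b_0$. For $\nu\ge1$, (6.2) and (6.3) give $\tau_{j_\nu}G_\nu^2/b_\nu\ge\theta\sigma a_\nu/\ell_\nu^2>4$.

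Condition (C2) follows from (6.1), (6.2) and $\sigma b_s\to\Gamma_s\ge\Gamma_p$.

For (C4), phase 0 moves along $e_2$ by at most $G_0T_0+2b_0/G_0\le4\cdot2^{-m}$. Phase $\nu\ge1$ moves along $e_3$ by $(a_\nu+\delta b_\nu)/G_\nu\le2\ell_\nu$. The total over the round is at most $6\cdot2^{-m}$.

For (C3), let $\nu\ge1$. By (6.3), at any center of an earlier phase of this round,

$$P_\nu\le a_\nu+2G_\nu\sum_{1\le\nu'<\nu}\ell_{\nu'}\le(2-\rho)a_\nu\le a_\nu/\rho=b_{\nu-1},$$

and $b_{\nu-1}\le b_{\nu'}$ for all $\nu'<\nu$. At the finitely many centers of earlier rounds, all the new functions $P_0,\dots,P_s$ tend to zero. So does $a_0$. Hence (C3) holds.

Fixing one window with $\sigma$ sufficiently large completes round $m$. The resulting run has first coordinate tending to infinity, which proves Theorem 6.1. □

*Remark 6.2* Theorems 5.1 and 6.1 decide, for every nonsummable sequence of descent stepsizes with $q\ne1/(1-\kappa)$, whether convergence of the centers is guaranteed on solvable problems. We do not settle the case of equality. The divergent run uses auxiliary minorants $\Phi$, which are allowed by (2.4) and by [14, Eq. (2.17)]. Sharpness is claimed for that class of models.
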